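# A Short Convergence Proof for Cascaded Hybrid Optimization in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

VFL-CZOFO is an asynchronous Vertical Federated Learning (VFL) algorithm that estimates the gradient at the clients' output layer by finite differences and compresses all messages. Wang et al. (NeurIPS 2023) showed that it converges at rate $\mathcal O(d/\sqrt T)$, where $d$ is the embedding dimension. Their proof uses a smoothed loss, separate server and client estimates, and a Lyapunov function. We give a short proof that needs none of these. The published inequality also omits two factors from its delay term, and we show that it is false as printed. We prove the corrected inequality for the full range of learning rates in the original proof, with no constant increased. When $\eta L\tau\le 1/12$, we prove the printed inequality itself, even with its delay term deleted.

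## 1 Introduction

In VFL, clients hold different features of the same samples and send embeddings to a server that holds the labels. In VFL-CZOFO [1], the server answers with loss differences. The client turns them into a zeroth-order (ZO) estimate of the gradient with respect to its embedding, and backpropagates that estimate. The main convergence result, [1, Theorem 5.2], says that the cost of ZO estimation is governed by the embedding dimension rather than the model size.

There are two difficulties with this result. First, its proof is long. It occupies Eqs. (24)–(59) of the supplement and imports a lemma on randomized smoothing. Second, factors are lost in the calculation, so the statement needs a correction.

To address the first, we write the whole update as the true gradient on the active blocks, plus an error, plus centered noise. The error may depend arbitrarily on the current sample and directions. We never compute its mean, so staleness, both compressions and the finite-difference remainder can be treated alike. To address the second, we restore the lost factors and give an example showing that a correction is necessary.

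Our contributions are:

- a self-contained proof of the corrected theorem and its rate, using Taylor's inequality, polarization and Cauchy–Schwarz (Appendix B.1–B.3);
- a short addition that gives the printed inequality when $\eta L\tau\le1/12$ (Appendix B.4);
- a counterexample showing that this restriction is sharp up to its constant (Appendix C.2).

## 2 A Detailed Comparison with Existing Analyses

Table 1 compares the two proofs. Equation numbers attributed to [1] refer to its supplement.

Table 1: Ingredients of the Convergence Proof

| Component | Wang et al. [1] | This paper |
|---|---|---|
| Finite differences | Smoothed loss and five imported relations (Lemma D.3) | One Taylor remainder |
| Forward compression | Series expansion (Lemma D.4) | One Lipschitz bound |
| Server and client | Four estimates, then recombination (Eqs. 38–45) | One pathwise inequality |
| Delay | Lyapunov function with $\tau$ weights (Eqs. 46–53) | Cauchy–Schwarz |

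Among VFL analyses, the Lyapunov method appears in VAFL [2], and the control of compressed embeddings through curvature comes from [3]. ZO updates of client parameters are analyzed in [4, 5] and, for split learning, in [6, 7]. These are different algorithms. We know of no other proof of the theorem of [1].

Among general analyses of SGD, the closest is that of Ajalloeian and Stich [8], from whom we take the split into gradient, bias and noise. Their bias is a function of the current iterate, and they note that their assumption does not cover delays. We apply the split along each sample path, after the active block has been chosen.

The individual tools are standard. Descent by polarization appears in [8, 9, 10], and the Taylor treatment of two-point estimates in [11]. Summing delayed steps directly, and separating their drift from their noise, follows Lian et al. [9]. Our delays may depend on past samples, so Appendix B.4 adds a maximal inequality.

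## 3 Method

**Problem Definition** There are $M$ clients and $n$ samples. Let $\theta=(w_0,w_1,\dots,w_M)$, where $w_0$ belongs to the server. Client $m$ maps sample $i$ to $h_{m,i}(w_m)\in\mathbb R^{d_m}$. With $F_i$ the server's loss on sample $i$, the objective is

$$
f=\frac1n\sum_{i=1}^n f_i,\qquad f_i(\theta)=F_i(w_0,\Phi_i(\theta)),\qquad \Phi_i(\theta)=\big(h_{1,i}(w_1),\dots,h_{M,i}(w_M)\big).
$$

**Algorithm** Write $[y]_k$ for the vector with $y$ in block $k$ and zeros elsewhere. Let $\mathcal F_t$ be the history before round $t$. We omit the superscript $t$ within a round. Round $t$ of [1, Algorithm 1] is as follows.

1. A client and a sample $(m,i)$ are drawn with probability $p_m/n$, independently of $\mathcal F_t$.
2. The server reads $z=\Phi_i(\tilde\theta)+\epsilon$ from its table of embeddings. Here $\epsilon$ is the forward compression error and $\tilde\theta=(w_0^t,w_1^{t-\tau_1},\dots,w_M^{t-\tau_M})$. The delays $\tau_k\in\{0,\dots,t\}$ may be random. The active client's embedding is fresh, so $\tau_m=0$.
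3. Fresh independent directions $u_1,\dots,u_q$ are drawn uniformly from the unit sphere of $\mathbb R^{d_m}$, the distribution analyzed in [1]. With $\psi(s)=F_i(w_0,z+[s]_m)$, put
$$
\hat a=\frac{d_m}{q\mu_m}\sum_{j=1}^q\big(\psi(\mu_mu_j)-\psi(0)\big)u_j .
$$
The client recovers $\hat a+\gamma$, where $\gamma$ is the backward compression error.
4. With $J$ the Jacobian of $h_{m,i}$ at $w_m^t$, the update is
$$
\theta^{t+1}=\theta^t-\eta g,\qquad g=[\nabla_{w_0}F_i(w_0,z)]_0+[J^\top(\hat a+\gamma)]_m .
$$

The compressors may be biased. We set $d=\max_m d_m$, $\mu=\max_m\mu_m$ and $p_*=1/\min_m p_m$.

## 4 Security Analysis

The other theorem of [1] concerns differential privacy. We do not reprove it, for the following reason.

**Proposition 4.1.** *For every $q$, there is an instance that satisfies the hypothesis of [1, Theorem 4.1] and violates its conclusion.*

Appendix C.1 gives the example, which adapts an idea of Gupta, Razaviyayn and Sharan [12]. The convergence analysis is independent of this section.

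## 5 Convergence Analysis

**Assumption 5.1.** We use the assumptions of [1], stated formally in Appendix A. They provide a lower bound $f^*$, a smoothness constant $L$, a server variance $\sigma_0^2$, a gradient bound $G$, curvature bounds $H$ and $K$, a delay bound $\tau$, and compression error bounds $\mathcal E$ and $\Gamma$. The setting of [1] is $K=L$ and $\eta\le1/(4L)$.

Define

$$
A=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2,\qquad \Delta=\mathbb Ef(\theta^0)-f^* .
$$

The inequality of [1, Theorem 5.2] reads

$$
\frac A{p_*}\le\frac{4\Delta}{\eta T}+2\eta L\big(4dG^4+\mu^2L^2d^2G^2+2\sigma_0^2\big)+R+\mu^2L^2d^2G^2+(6+16G^2)H^2\mathcal E+17G^2\Gamma. \tag{1}
$$

Its delay term $R$, as printed and as corrected, is

$$
\begin{aligned}
R_{\rm printed}&=7\eta^2\tau\, G^2\big(4dG^2+\mu^2L^4d^2+2L^2\Gamma\big),\\
R_{\rm corrected}&=7\eta^2\tau^2 G^2\big(4L^2dG^2+\mu^2L^4d^2+2L^2\Gamma\big).
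\end{aligned}
$$

The factor $\tau$ disappears in the last step of Eq. (47) of [1], and the factor $L^2$ in step 3 of its Eq. (57). Both factors are present in the same authors' theorem for a related algorithm [5].

To state our bound, let

$$
\begin{aligned}
B&=\frac{2\Delta}{\eta T}+2\eta L(\sigma_0^2+dG^4)+\mu^2K^2d^2G^2+4(1+G^2)H^2\mathcal E+4G^2\Gamma,\\
W&=G^2\big(4dG^2+\mu^2K^2d^2+2\Gamma\big).
\end{aligned}
$$

**Theorem 5.2.** *Under Assumption 5.1, for all $T,q\ge1$:*

*(a) If $\eta\le 1/(4L)$, then $A/p_*\le B+4\eta^2L^2\tau^2W$.*

*(b) If $\eta\le1/(12L\tau)$, then $A/p_*\le B+6\eta LdG^4$.*

The proof is in Appendix B.

*Remark* 5.3. For $K=L$ we have $R_{\rm corrected}=7\eta^2L^2\tau^2W$. Comparing term by term, (a) implies (1) with $R=R_{\rm corrected}$. Likewise, (b) implies (1) with $R=0$, and hence with $R=R_{\rm printed}$.

*Remark* 5.4. Take $\eta=\mu=T^{-1/2}$ with $T\ge16L^2$, and $\mathcal E,\Gamma=\mathcal O(T^{-1/2})$. Then (a) gives $A=\mathcal O(d/\sqrt T+d^2/T)$. The first term dominates if $d\le\sqrt T$. Otherwise we use $\|\nabla f\|\le G\max(1,G)$, which follows from the chain rule. In both cases $A=\mathcal O(d/\sqrt T)$, the rate claimed in [1].

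*Remark* 5.5. A server can enforce bounded delay by requesting fresh embeddings [2]. Suppose instead that the table is *passive*: it is initialized at $\theta^0$, and entry $(m,i)$ is refreshed only when that pair is drawn. For $M\ge2$, an almost sure delay bound then requires $\tau\ge T-1$. Nevertheless, (a) holds for a passive table with $2np_*$ in place of $\tau$ and no delay assumption (Appendix B.5).

**Proposition 5.6.** *Inequality (1) with $R=R_{\rm printed}$ fails on instances that satisfy Assumption 5.1 with $K=L$, $\eta\le1/(4L)$ and $\eta L\tau$ equal to an absolute constant. It also fails if $R$ is $R_{\rm corrected}$ with $\tau^2$ replaced by $\tau^\alpha$, for any $\alpha<2$.*

The proof is in Appendix C.2.

## 6 Limitation

Like [1], we assume global bounds on gradients and curvature, and the rate requires compression errors that decrease with $T$. We have not optimized the constant $1/12$ or the dependence on $q$.

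## 7 Conclusion

The convergence of VFL-CZOFO follows from one decomposition of its update and one descent inequality. The argument recovers the published rate, corrects the delay term, and determines up to a constant the learning rates for which the printed bound is guaranteed.

## A Assumptions

Norms are Euclidean for vectors and spectral for matrices. The following hold for all samples, clients, arguments and rounds.

- **A.1 Lower Bound:** $f\ge f^*>-\infty$.
- **A.2 Smoothness:** $\nabla f_i$ is $L$-Lipschitz.
- **A.3 Server Variance:** $\frac1n\sum_i\|\nabla_{w_0}f_i-\nabla_{w_0}f\|^2\le\sigma_0^2$.
- **A.4 Gradients:** $\nabla F_i$ and the Jacobian of $h_{m,i}$ have norm at most $G$.
- **A.5 Curvature:** $\nabla_{w_0}F_i$ and each $\nabla_{z_m}F_i$ are $H$-Lipschitz in $z$.
- **A.6 Delay:** all delays are at most an integer $\tau\ge1$.
- **A.7 Compression:** $\mathbb E\|\epsilon\|^2\le\mathcal E$ and $\mathbb E\|\gamma\|^2\le\Gamma$.

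Here $L,G,H$ are the starred constants of [1]. Its unbiased sampling and independent activation assumptions are step 1 of the algorithm. Assumption A.5 is its Hessian bound, in the form used in its Lemma D.4. The restriction $\eta\le1/(4L)$ is imposed in its Appendix D.7.

We write $K$ for any common Lipschitz constant of the maps $z_m\mapsto\nabla_{z_m}F_i$. This adds no assumption, since $K=H$ is always allowed. Eqs. (42)–(43) of [1] use $L_m\le L$ for this constant, which is why $L$ appears alongside $\mu$ in (1).

## B Convergence Analysis

### B.1 Decompose the Update

Fix a round. Let

$$
a=\nabla\psi(0),\qquad U=\frac{d_m}q\sum_{j=1}^qu_ju_j^\top,\qquad \rho=\hat a-Ua .
$$

Taylor's inequality gives $|\psi(\mu_mu_j)-\psi(0)-\mu_m\langle a,u_j\rangle|\le K\mu_m^2/2$. By symmetry, $\mathbb E\,u_ju_j^\top=I/d_m$. Thus $Ua$ is an average of vectors $d_m\langle a,u_j\rangle u_j$, each with mean $a$ and second moment $d_m\|a\|^2$. Writing $\mathbb E_u$ for expectation over the directions and using $\|a\|\le G$, we obtain

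$$
\|\rho\|\le\tfrac12K\mu d,\qquad \mathbb E_uUa=a,\qquad \mathbb E_u\|Ua\|^2\le dG^2,\qquad \mathbb E_u\|Ua-a\|^2\le(d-1)G^2. \tag{2}
$$

Let $\Pi$ be the orthogonal projection onto blocks $0$ and $m$, and let $\bar g=[\nabla_{w_0}F_i(w_0,z)]_0+[J^\top a]_m$. Then $g=\Pi\nabla f(\theta)+e+\xi$, where

$$
\begin{aligned}
e&=\Pi\big(\nabla f_i(\tilde\theta)-\nabla f_i(\theta)\big)+\big(\bar g-\Pi\nabla f_i(\tilde\theta)\big)+[J^\top\rho]_m+[J^\top\gamma]_m,\\
\xi&=\Pi\big(\nabla f_i(\theta)-\nabla f(\theta)\big)+[J^\top(Ua-a)]_m .
\end{aligned}
$$

**The Error** Since $\tau_m=0$, the chain rule shows that $\Pi\nabla f_i(\tilde\theta)$ is the expression $\bar g$ evaluated at $z-\epsilon$ instead of $z$. By A.4 and A.5, the second summand of $e$ has squared norm at most $(1+G^2)H^2\|\epsilon\|^2$. Cauchy–Schwarz over the four summands gives

$$
\mathbb E\|e\|^2\le4L^2\,\mathbb E\|\theta-\tilde\theta\|^2+4(1+G^2)H^2\mathcal E+\mu^2K^2d^2G^2+4G^2\Gamma. \tag{3}
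$$

**The Noise** The first summand of $\xi$ has mean zero given $\mathcal F_t$ and $m$. The second has mean zero given everything that precedes the directions, so the cross term has expectation zero. The client block of the first summand is the centered version of $\nabla_{w_m}f_i(\theta)$, a vector of norm at most $G^2$. With A.3 and (2), this yields

$$
\mathbb E[\xi\mid\mathcal F_t]=0,\qquad \mathbb E\|\xi_0\|^2\le\sigma_0^2,\qquad \sum_{k\ge1}\mathbb E\|\xi_k\|^2\le G^4+(d-1)G^4=dG^4. \tag{4}
$$

### B.2 Bound One Round

Write $\nabla f=\nabla f(\theta^t)$ and $v=\Pi\nabla f+e$, so that $g=v+\xi$. Since $v=\Pi v$, polarization gives

$$
2\langle\nabla f,v\rangle=2\langle\Pi\nabla f,v\rangle=\|\Pi\nabla f\|^2+\|v\|^2-\|e\|^2 .
$$

By smoothness,

$$
f(\theta^{t+1})\le f(\theta^t)-\eta\langle\nabla f,v+\xi\rangle+L\eta^2\big(\|v\|^2+\|\xi\|^2\big).
$$

For $\eta L\le1/4$, these combine to give, on every sample path,

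$$
\|\Pi\nabla f\|^2+\tfrac12\|v\|^2\le\frac2\eta\big(f(\theta^t)-f(\theta^{t+1})\big)-2\langle\nabla f,\xi\rangle+2\eta L\|\xi\|^2+\|e\|^2 .
$$

Take expectations. The inner product vanishes by (4). Given $\mathcal F_t$, each block is retained by $\Pi$ with probability at least $1/p_*$, so $\mathbb E\|\Pi\nabla f\|^2\ge\mathbb E\|\nabla f\|^2/p_*$. Average over $t$, telescope, and insert (3) and (4):

$$
\frac A{p_*}+\frac V2\le B+4L^2D,\qquad\text{where}\quad V=\frac1T\sum_{t<T}\mathbb E\|v^t\|^2,\quad D=\frac1T\sum_{t<T}\mathbb E\|\theta^t-\tilde\theta^t\|^2. \tag{5}
$$

### B.3 Bound the Delay

The only nonzero client block of $g$ is $J^\top(Ua+\rho+\gamma)$. By (2), in every round,

$$
\sum_{k\ge1}\mathbb E\|g_k\|^2\le G^2\,\mathbb E\big(4\|Ua\|^2+4\|\rho\|^2+2\|\gamma\|^2\big)\le W. \tag{6}
$$

Block $0$ of $\theta^t-\tilde\theta^t$ is zero, and block $k\ge1$ is $-\eta\sum_{s=t-\tau_k}^{t-1}g_k^s$. Let $I_t=\{s\ge0:t-\tau\le s<t\}$. Cauchy–Schwarz gives

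$$
\|\theta^t-\tilde\theta^t\|^2\le\eta^2\tau\sum_{s\in I_t}\sum_{k\ge1}\|g_k^s\|^2 .
$$

Hence $D\le\eta^2\tau^2W$, and (5) proves Theorem 5.2(a). ∎

### B.4 Absorb the Delay for Small Learning Rates

Doob's $L^2$ inequality states that a square-integrable martingale $(N^r)_{r\le t}$ in Euclidean space satisfies $\mathbb E\max_{r\le t}\|N^r\|^2\le4\,\mathbb E\|N^t\|^2$.

Fix $t$ and a client $k$. By (4), $N^r=\sum_{s\in I_t,\,s<r}\xi_k^s$ is a martingale. However $\tau_k$ is chosen,

$$
\Big\|\sum_{s=t-\tau_k}^{t-1}\xi_k^s\Big\|\le\|N^t\|+\max_{r\le t}\|N^r\| .
$$

By Doob's and Minkowski's inequalities, the right side has second moment at most $9\,\mathbb E\|N^t\|^2=9\sum_{s\in I_t}\mathbb E\|\xi_k^s\|^2$.

Now split $g=v+\xi$ in each block of $\theta^t-\tilde\theta^t$, and use Cauchy–Schwarz only on the $v$ terms. Summing over $k$ and applying (4),

$$
\mathbb E\|\theta^t-\tilde\theta^t\|^2\le2\eta^2\tau\sum_{s\in I_t}\mathbb E\|v^s\|^2+18\eta^2\tau dG^4 .
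$$

Each $s$ belongs to at most $\tau$ of the sets $I_t$. For $\eta L\tau\le1/12$, it follows that

$$
4L^2D\le8(\eta L\tau)^2V+72\eta^2L^2\tau dG^4\le\frac V2+6\eta LdG^4 .
$$

The quantity $V$ is finite by (3) and B.3, so it cancels in (5). This proves Theorem 5.2(b). ∎

### B.5 Treat the Passive Table

We prove Remark 5.5. Inequalities (5) and (6) did not use A.6. Put $\beta=1/(np_*)$.

Step $s<t$ is missing from block $k$ of $\tilde\theta^t$ exactly when no round $r$ with $s<r\le t$ drew $(k,i_t)$. This event depends only on draws after round $s$, so it is independent of $g^s$. Its probability is at most $(1-\beta)^{t-1-s}$. Minkowski's inequality and (6) give

$$
\big(\mathbb E\|\theta^t-\tilde\theta^t\|^2\big)^{1/2}\le\eta\sqrt W\sum_{j\ge0}(1-\beta)^{j/2}\le\frac{2\eta\sqrt W}\beta .
$$

Thus $D\le\eta^2(2np_*)^2W$, and (5) gives the claim. ∎

## C Counterexamples

### C.1 Proof of Proposition 4.1

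For $T=1$, [1, Theorem 4.1] asserts $(\bar\varepsilon,\delta+\delta')$-differential privacy, with $\bar\varepsilon$ finite, whenever $q$ is large and

$$
\sqrt{\frac{\operatorname{tr}\Psi}{qd}}>\frac{2\zeta\sqrt{2\ln(1.25/\delta)}}{n\varepsilon}.
$$

Here $\Psi$ is the covariance of a one-direction estimate, and $\zeta$ bounds the gradient with respect to the embedding.

Take one client, $d=2$, no compression, and $F_i=y_i\langle b,z\rangle$, where $b$ is a unit vector and $y_i=\pm1$. Then $\zeta=\operatorname{tr}\Psi=1$. With $\varepsilon=1/2$ and $\delta=\delta'=n^{-2}$, the condition holds for any given $q$ once $n$ is large.

Almost surely, $\langle\hat a,b\rangle=\frac{2y_i}q\sum_j\langle b,u_j\rangle^2$ has the sign of $y_i$. The event $\langle\hat a,b\rangle<0$ therefore has probability $0$ when all labels are $+1$, and probability $1/n$ after one label is flipped. Privacy would require $1/n\le2/n^2$, which is false for $n>2$. ∎

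### C.2 Proof of Proposition 5.6

Fix a smooth function $\varphi$ with $-1\le\varphi'\le0$, such that $\varphi'=-1$ on $(-\infty,2]$ and $\varphi'=0$ on $[3,\infty)$. Take two equally likely clients with scalar embeddings $h_{m,i}(w)=w$, and let

$$
F_i(w_0,z_1,z_2)=\varphi(z_1)+\tanh(z_1)\sin(z_2)\qquad\text{for all } i .
$$

Start at $\theta^0=0$, with a passive table and no compression. Choose

$$
n=T^3,\qquad \eta=128/T,\qquad \mu_1=\mu_2=1/T,\qquad \tau=T .
$$

The assumptions hold with absolute constants $G$, $H$ and $K=L$, and with $\sigma_0=\mathcal E=\Gamma=0$, $p_*=2$ and $\Delta\le4$. Moreover, $\eta L\tau=128L$, and $\eta\le1/(4L)$ for large $T$. For either delay term in the proposition, (1) would give

$$
A\le\frac{4\cdot2\cdot4}{128}+o(1)=\frac14+o(1)\qquad(T\to\infty).
$$

With probability at least $1-T^2/(2n)\to1$, no sample is drawn twice. On this event, the stored embedding of the inactive client is always $0$. Client 2 then sees a constant loss, so $w_2$ stays at $0$. Client 1 sees the loss $\varphi$. Its finite-difference estimate is never positive, and equals $-1$ while $w_1\le1$. Hence $w_1\ge1$ from its $\lceil T/128\rceil$-th activation onward.

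By the law of large numbers, that activation occurs before round $T/2$ with probability tending to $1$. In all later rounds,

$$
\|\nabla f\|\ge|\partial_{w_2}f|=\tanh w_1\ge\tanh1 .
$$

Therefore $\liminf_{T\to\infty} A\ge\frac12\tanh^2(1)>0.28$, and (1) fails for all large $T$. ∎
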